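# Sharing Nonconvex Costs: A Short Proof of the Approximate Core Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evstigneev and Flåm considered cost-sharing games over locally convex spaces, with finite cost for the grand coalition. They showed that if an interior-point condition holds on a set where total cost is bounded above, then an optimal dual price exists. Any such price yields a stable allocation whose deficit is the (possibly infinite) duality gap. We give a short, self-contained proof: take a maximizing sequence of prices and choose a linear functional below its upper limit. No convexification of costs, separation of sets, or weak* compactness is needed. For convex domains, we also recover the known bounds on the deficit.

**JEL classification:** C71

**Key words:** cooperative games, approximate core, duality gap, dual attainment, sublinear functions.

## 1. Introduction

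This note simplifies the proof of the main result of Evstigneev and Flåm [5], their Theorem 2 on approximate core allocations, and keeps its full generality.

The problem is the following. Each agent $i$ in a finite set $I$ has a cost function $c_i:\mathbb E_i\to\mathbb R\cup\{+\infty\}$, a continuous linear technology $A_i:\mathbb E_i\to\mathbb E$, and a nonempty set $Q_i\subseteq\mathbb E$ of acceptable outputs. All spaces are real, locally convex and Hausdorff. Neither $c_i$ nor $Q_i$ need be convex. A coalition $S\subseteq I$ acting alone pays

$$c_S(Q_S):=\inf\Big\{\sum_{i\in S}c_i(x_i)\ \Big|\ \sum_{i\in S}A_ix_i\in Q_S:=\sum_{i\in S}Q_i\Big\}.$$

As in [5], *the value $v:=c_I(Q_I)$ is assumed finite throughout.* An allocation $(u_i)$ is called

*stable* if $\sum_{i\in S}u_i\leqslant c_S(Q_S)$ for all $S\subseteq I$, and

*Pareto efficient up to deficit $d$* if $\sum_{i\in I}u_i=v-d$.

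The stable allocations with no deficit form the *core*.

Shapley and Shubik [16] and Owen [11] obtained core allocations from prices in convex and linear models. Evstigneev and Flåm [5] showed that, without convexity, an optimal dual price leaves exactly the duality gap unpaid. See also [4, 6] for later work. The substantial point is that such a price exists. The proof of Theorem 2 in [5] quotes this as known, and Lemma 1 there, adapted from Aubin and Ekeland [1], gives a separation argument for convex domains.

We consider three aspects.

1) *Existence of the price.* We know of two standard routes. The first passes to convex combinations of production plans. It then separates a point from a convex set [1, 5], finds a subgradient of the convexified value function [14], or builds a sublinear function by an infimum formula [10, 18]. The second route shows that the upper level sets of the dual objective are equicontinuous and weak* closed, and invokes the Alaoglu–Bourbaki theorem; see [13]. This route is brief on the page, but it leaves the construction of the price to that theorem and, behind it, to Tychonoff's.

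Our proof of Theorem 1 keeps only the elementary bound with which the second route begins. That bound makes the upper limit of a maximizing sequence of prices a sublinear function, and every linear minorant of this function is an optimal price. We also prove that such a minorant exists, so Zorn's lemma is the only result quoted.¹

2) *What cannot be removed.* The proof really needs just one linear functional below $\limsup$ on the bounded sequences. Conversely, one instance of the theorem asserts exactly that such a functional exists (Proposition 2).

3) *The deficit.* When $Q_I$ and the domains of the costs are convex, the same minorant lemma gives the estimates of [5, Propositions 6 and 7] (Proposition 3).

The tools are classical, and the contribution is only the shorter route to the theorem. Linear functionals below $\limsup$ go back to Banach [2]; see [7] for generalized limits in dual spaces. Luxemburg [9] saw that the Hahn–Banach theorem can replace weak* compactness when only convex sets are intersected. In optimization, the closest argument we know is that of Basu, Martin and Ryan [3], who obtain dual solutions of semi-infinite linear programs from limits along a sequence and a Hahn–Banach extension.

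## 2. Cost-sharing

Let $\mathbb E^*$ be the space of continuous linear functionals on $\mathbb E$. At a price $\lambda\in\mathbb E^*$, charge agent $i$ the amount

$$u_i(\lambda):=\inf_{x_i\in\mathbb E_i,\ q_i\in Q_i}\{c_i(x_i)-\lambda(A_ix_i-q_i)\}.\tag{1}$$

In the notation of [5] this equals $-\delta_i^*(-\lambda)-c_i^*(A_i^*\lambda)$, where $\delta_i^*$ is the support function of $Q_i$ and $c_i^*$ is the convex conjugate of $c_i$.² Since $v$ is finite, no charge equals $+\infty$.

**PROPOSITION 1** (Every price gives stability [5]). *For every $\lambda\in\mathbb E^*$ the allocation $(u_i(\lambda))$ is stable.*

*Proof.* Suppose $\sum_{i\in S}A_ix_i=\sum_{i\in S}q_i$ with $q_i\in Q_i$. Insert these points in (1) and sum over $S$. The price terms cancel, leaving $\sum_{i\in S}u_i(\lambda)\leqslant\sum_{i\in S}c_i(x_i)$. Now take the infimum. □

For $x=(x_i)_{i\in I}$ write $c(x):=\sum_ic_i(x_i)$ and $Ax:=\sum_iA_ix_i$. Call $(x,q)$ a *plan* if $c(x)<+\infty$ and $q\in Q_I$. The infima in (1) involve separate variables, so the total charge is

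$$D(\lambda):=\sum_{i\in I}u_i(\lambda)=\inf\{c(x)-\lambda(Ax-q)\mid (x,q)\text{ is a plan}\}.\tag{2}$$

The *dual value* is $v^*:=\sup_{\lambda\in\mathbb E^*}D(\lambda)$, and the *duality gap* is $d:=v-v^*$. Proposition 1 gives $v^*\leqslant v$. It also shows that any price with $D(\lambda)\geqslant v$ yields a core allocation, which is Theorem 1 of [5].

## 3. Nonconvex Cost

We use the following qualification: there are a set $\mathcal X\subseteq\prod_i\mathbb E_i$ and a real number $M$ such that

$$c\leqslant M\text{ on }\mathcal X,\quad\text{and}\quad V:=\operatorname{conv}(A\mathcal X-Q_I)\text{ is a neighbourhood of }0.\tag{3}$$

Theorem 2 of [5] assumes the same upper bound, together with $0\in\operatorname{int}(A\mathcal X-\mathcal Q)$ for some $\mathcal Q\subseteq Q_I$. That implies (3), so the next statement contains it.

**THEOREM 1** (Approximate core allocations). *Suppose $v$ is finite and (3) holds. Then $D$ attains its supremum over $\mathbb E^*$. For every maximizer $\lambda_I$, the allocation $(u_i(\lambda_I))$ is stable and Pareto efficient up to deficit $d$.*³

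A function $p$ on a real vector space is *sublinear* if it is real-valued, subadditive, and satisfies $p(te)=tp(e)$ for $t\geqslant0$. We need the most basic form of the Hahn–Banach theorem. For completeness we include the known proof by minimal sublinear functions; see König [8] and Simons [17].

**LEMMA 1.** *Every sublinear function $p$ has a linear minorant.*

*Proof of Lemma 1.* Any sublinear $s\leqslant p$ satisfies $s(e)\geqslant-s(-e)\geqslant-p(-e)$. Hence the pointwise infimum of a nonempty chain of such functions is real-valued, and it is again sublinear. By Zorn's lemma there is a minimal sublinear $s\leqslant p$. Fix a vector $a$ and put

$$s_a(e):=\inf_{t\geqslant0}\{s(e+ta)-ts(a)\}.$$

Then $-s(-e)\leqslant s_a(e)\leqslant s(e)$. Adding and rescaling the parameters $t$ shows that $s_a$ is sublinear, so $s_a=s$ by minimality. Taking $t=1$ gives $s(e)+s(a)\leqslant s(e+a)$. Thus $s$ is additive, and therefore linear. □

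*Proof of Theorem 1.* If $v^*=-\infty$, every price is a maximizer. Otherwise $v^*$ is finite, and we choose $\lambda_n\in\mathbb E^*$ with $D(\lambda_n)\geqslant v^*-1/n$ for $n\geqslant1$. By (2),

$$\lambda_n(Ax-q)\leqslant c(x)-v^*+1/n\quad\text{for every plan }(x,q).\tag{4}$$

In particular, $\lambda_n\leqslant M-v^*+1$ on $V$. For each $e\in\mathbb E$, the set $V$ contains positive multiples of $e$ and $-e$, so the sequence $(\lambda_ne)$ is bounded. Therefore

$$p(e):=\limsup_{n\to\infty}\lambda_ne$$

is sublinear. Take a linear $\lambda_I\leqslant p$. It is bounded above on $V$, hence continuous. By (4), every plan satisfies

$$\lambda_I(Ax-q)\leqslant p(Ax-q)\leqslant c(x)-v^*.$$

That is, $D(\lambda_I)\geqslant v^*$, and $\lambda_I$ is a maximizer.

For any maximizer, the charges are stable by Proposition 1, and they sum to $v^*=v-d$. □

The argument has an economic reading. The prices $\lambda_n$ may never settle down, so we value each bundle at the highest level that its quotations keep approaching. This gives a tariff $p$ under which every plan costs at least $v^*$ net of the value of its surplus $Ax-q$. The tariff may offer discounts on combined bundles, and so may fail to be linear. But lowering it only raises net costs, and it can be lowered until it is linear.

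The proof of the theorem is now complete, and nothing below is needed for it. We next ask how much of Lemma 1 is indispensable. A *generalized limit* is a linear functional $\operatorname{Lim}$ on the space $\ell^\infty$ of bounded real sequences such that $\operatorname{Lim}\leqslant\limsup$.

**PROPOSITION 2** (Optimal prices and generalized limits).

(a) *Suppose $v$ and $v^*$ are finite, (3) holds, and $D(\lambda_n)\geqslant v^*-1/n$ for all $n$. Then, for any generalized limit, $\lambda_Ie:=\operatorname{Lim}(\lambda_ne)$ defines a maximizer of $D$.*

(b) *There is a game satisfying the hypotheses of Theorem 1 in which the maximizers of $D$ are exactly the generalized limits.*

*Proof.* (a) This $\lambda_I$ is a linear minorant of the function $p$ in the preceding proof.

(b) Take one agent, with $\mathbb E_1=\mathbb E=\ell^\infty$, $A_1=\mathrm{Id}$, $Q_1=\{0\}$ and

$$c(x):=\sup_{n\geqslant1}\{x(n)-1/n\}.$$

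Then $v=c(0)=0$, and (3) holds with $\mathcal X$ the unit ball. The $n$th coordinate functional has $D\geqslant-1/n$, so $v^*=0$. Thus the maximizers are the linear functionals $\lambda\leqslant c$, all of which are continuous. Since $\limsup\leqslant c$, every generalized limit is a maximizer. Conversely, if $\lambda\leqslant c$ is linear, then for $t>0$ and $N\geqslant1$,

$$\lambda x\leqslant\frac{c(tx)}{t}\leqslant\max\Big\{\|x\|_\infty-\frac1{tN},\ \sup_{n>N}x(n)\Big\}.$$

Let $t\downarrow0$ and then $N\to\infty$ to get $\lambda x\leqslant\limsup_nx(n)$. □

So every proof of Theorem 1 establishes the existence of a generalized limit. Once one is fixed, it supplies optimal prices in all spaces by a single formula.

## 4. The Size of the Deficit

Theorem 1 is most useful when $d$ can be bounded in terms of the data. Suppose each set $\operatorname{dom}c_i:=\{c_i<+\infty\}$ is convex. Following [1, 5], let

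$$\rho(c_i):=\sup\Big\{c_i\Big(\sum_k\alpha_kx_i^k\Big)-\sum_k\alpha_kc_i(x_i^k)\Big\}\in[0,+\infty],$$

where the supremum runs over finite convex combinations of points in $\operatorname{dom}c_i$.

**PROPOSITION 3** (Deficit bounds for convex domains). *Suppose $v$ is finite, (3) holds, and $Q_I$ and all $\operatorname{dom}c_i$ are convex.*

(a) *Then $d\leqslant\sum_{i\in I}\rho(c_i)$.*

(b) *If moreover $\mathbb E=\mathbb R^m$ with $m\geqslant1$, then*

$$d\leqslant\max_{J\subseteq I,\ |J|\leqslant m}\ \sum_{i\in J}\rho(c_i)\leqslant m\max_i\rho(c_i).$$

*When $\mathbb E=\mathbb R^m$, condition (3) follows from $0\in\operatorname{int}(A(\operatorname{dom}c)-Q_I)$.*⁴

Together with Theorem 1, part (a) gives Proposition 6 of [5], and part (b) gives Proposition 7 there with $m$ in place of $m+1$. That improvement is due to Udell and Boyd [19] for lower semicontinuous costs on compact domains. The proof below combines two familiar devices: the counting used in Zhou's proof of the Shapley–Folkman lemma [20], and a sublinear function of Mazur–Orlicz type [10, 18].

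*Proof.* Let $b$ be the bound in (a), or the first bound in (b). We may assume that $b$ is finite. Put $r:=v-b$. We first show that, for finitely many plans $(x^k,q^k)$ and weights $t_k\geqslant0$,

$$\sum_kt_k(Ax^k-q^k)=0\quad\Longrightarrow\quad\sum_kt_k\big(c(x^k)-r\big)\geqslant0.\tag{5}$$

By homogeneity we may take $\sum_kt_k=1$. Then $\bar q:=\sum_kt_kq^k\in Q_I$.

In case (a), the point $\bar x:=\sum_kt_kx^k$ satisfies $A\bar x=\bar q$. Hence $v\leqslant c(\bar x)\leqslant\sum_kt_kc(x^k)+b$, which is (5).

In case (b), give each agent separate weights $\beta_{ik}\geqslant0$, and minimize $\sum_{i,k}\beta_{ik}c_i(x_i^k)$ subject to

$$\sum_k\beta_{ik}=1\quad(i\in I),\qquad\sum_{i,k}\beta_{ik}A_ix_i^k=\bar q.$$

The feasible set is a polytope containing $\beta_{ik}=t_k$, so some vertex $\beta$ is optimal. There are $|I|+m$ equations, so this vertex has at most $|I|+m$ positive entries. Every agent has at least one. Hence the set $J$ of agents with more than one has at most $m$ members. With $\bar x_i:=\sum_k\beta_{ik}x_i^k$ we have $A\bar x=\bar q$ and

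$$v\leqslant c(\bar x)\leqslant\sum_{i,k}\beta_{ik}c_i(x_i^k)+\sum_{i\in J}\rho(c_i)\leqslant\sum_kt_kc(x^k)+b.$$

This proves (5) in both cases. Now define

$$p(e):=\inf\Big\{\sum_kt_k\big(c(x^k)-r\big)\ \Big|\ \sum_kt_k(Ax^k-q^k)=e\Big\},$$

again over finite families of plans and nonnegative weights. By (3), every $e$ has such a representation, so $p(e)<+\infty$. Joining any representation of $e$ to a fixed one of $-e$ and applying (5) gives $p(e)>-\infty$. Also $p(0)=0$ by (5), and joining and rescaling representations shows that $p$ is sublinear.

Lemma 1 gives a linear $\lambda\leqslant p$. It satisfies $\lambda(Ax-q)\leqslant c(x)-r$ for every plan. Thus $\lambda\leqslant M-r$ on $V$, so $\lambda$ is continuous, and $v^*\geqslant D(\lambda)\geqslant r$. Hence $d\leqslant b$.

For the last assertion, take a simplex inside $A(\operatorname{dom}c)-Q_I$ with $0$ in its interior. Write each vertex as $Ax-q$ for some plan, and let $\mathcal X$ consist of the finitely many points $x$ so obtained. □

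## Notes

1. The saving over the compactness route concerns general spaces; in $\mathbb R^m$ one can simply take a convergent subsequence. It also has a precise logical sense. In set theory without choice, Alaoglu's theorem is equivalent to Tychonoff's theorem for Hausdorff spaces (see [15]), and hence to the prime ideal theorem, which the Hahn–Banach theorem does not imply [12]. Our proof needs no choice principle beyond Lemma 1: to avoid selecting the $\lambda_n$, use $p(e):=\lim_n\sup\{\lambda e\mid D(\lambda)\geqslant v^*-1/n\}$.

2. The allocation in [5, Theorem 2] is printed with $c_i^*(\lambda_I)$. The proof there shows that $c_i^*(A_i^*\lambda_I)$ is meant.

3. The hypotheses, here as in [5], allow $v^*=-\infty$. An example is one agent with $c(x)=-x^2$ on $\mathbb R$, $A=\mathrm{Id}$ and $Q_I=\{0\}$. Then $d=+\infty$, and the conclusion is read in the extended reals. If $v^*$ is finite, so is every charge at a maximizer.

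4. In infinite dimensions the upper bound in (3) cannot be dropped, so we read it as part of the qualification in [5, Proposition 6]. Indeed, take one agent with a discontinuous linear cost, $A=\mathrm{Id}$ and $Q_I=\{0\}$. Then $\rho(c)=0$ but $d=+\infty$.
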